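# A SECOND ORDER CRITERION FOR DUALITY IN MULTIPLE OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

For multiple objective programs with $C^3$ data satisfying a growth condition and a rank condition, the weak and strong duality theorems of Weir and Mond are proved without generalised convexity. It is enough that the Hessian of the Fritz John Lagrangian be positive semidefinite on a certain subspace at its stationary points. For almost every linear perturbation of smooth data, provided the growth condition holds, this criterion is necessary and sufficient for weak duality to hold for all right-hand sides and all subsets of the objectives. Their converse duality theorem is shown to be false as stated and is corrected.

## 1. Introduction

This paper concerns the program

$$\text{(P)}\qquad \text{minimise } f(x)\quad\text{subject to}\quad g_j(x)\leqq 0\ \ (j\notin E),\qquad g_j(x)=0\ \ (j\in E),$$

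where $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $E\subseteq M=\{1,\dots,m\}$. Building on [21] and [15], Weir and Mond [20] attached a dual to each partition of $M$. They proved weak and strong duality when the corresponding parts of the Lagrangian are pseudoconvex or quasiconvex.

The weakest hypotheses in later use derive from Hanson's invexity [7]. Martin [13] characterised Kuhn-Tucker sufficiency and Wolfe weak duality for scalar programs. Multiple objective characterisations of this type appear in [16, 1, 8] and, with second derivatives, in [9]. These conditions are exact but global: they ask for a kernel satisfying inequalities between pairs of points arbitrarily far apart.

Conditions that can be tested at one point at a time are scarcer. Crouzeix [5] and Otani [17] gave Hessian tests for the quasiconvexity of a single function, to be applied throughout its domain. Craven [4] used second derivatives to study invexity near a point. Bestuzheva and Hijazi [2] gave a local test for Kuhn-Tucker sufficiency in a class of scalar programs in two variables.

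Here we give such a test for every dual of [20], with any number of variables, objectives and constraints. It is applied only at stationary points of the Fritz John Lagrangian, and only along a subspace determined by the partition.

* Under a growth condition and a rank condition, and with $C^3$ data, *semidefiniteness* of the Hessian on this subspace gives weak duality. With a constraint qualification it gives strong duality (Theorems 3.3 and 3.4).
* For almost every linear perturbation of $C^\infty$ data the rank condition is automatic. If the perturbed problem satisfies the growth condition, the test is then *equivalent* to weak duality for all right-hand sides and all subsets of the objectives (Theorem 3.7). Within this class, no form of generalised convexity can give that conclusion for a problem which fails the test.

Our hypotheses do not cover every problem covered by [20], where no growth condition is needed and the multiplier of $f$ is never zero. Example 3.9 shows that the additional requirements cannot simply be omitted. Converse duality is treated in Section 4.

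## 2. Preliminaries

Vector inequalities $\leqq$ and $<$ are read componentwise, and $e=(1,\dots,1)^t$. A feasible $x_0$ is a *weak minimum* if $f(x)<f(x_0)$ for no feasible $x$. Weak maxima are defined likewise. Put
$$Y=\{y\in\mathbb R^m: y_j\geqq0\text{ for } j\notin E\},\qquad \Lambda=\{\lambda\in\mathbb R^k:\lambda\geqq 0,\ \lambda^te=1\}.$$

We use the standard multiplier rules [3, 12].

**THEOREM 2.1.** *At a local weak minimum $x_0$ of (P) there are $\lambda\geqq0$ and $y\in Y$, not both zero, with $\nabla\lambda^tf(x_0)+\nabla y^tg(x_0)=0$ and $y_jg_j(x_0)=0$ for all $j$. Under the Kuhn-Tucker constraint qualification one may take $\lambda\in\Lambda$.*

We also use Gordan's theorem [12]: given finitely many vectors, either some convex combination of them is zero or some vector has negative inner product with all of them, and not both.

The next lemma is a variant, for maximum functions, of the mountain pass principle [18, 11]. Such arguments are well established in optimisation [10], and are applied to invex functions in [19].

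Let $\varphi$ be the maximum of finitely many $C^1$ functions on $\mathbb R^n$. Those attaining the maximum at $w$ are *active* there. Call $w$ *critical* if a convex combination of the active gradients is zero. By Gordan's theorem, local minima are critical.

**LEMMA 2.2.** *Suppose that the sets $K_c=\{\varphi\leqq c\}$ are compact and that every critical point $w$ with $\varphi(w)\geqq0$ is a local minimum. If $\varphi$ vanishes at some critical point, then $K_0$ is connected and $\varphi\geqq0$ everywhere.*

PROOF: For $c\geqq0$ let $A_c$ be the closed set of critical points with value $c$. Near a point of $A_c$, every point of $K_c$ is a local minimum with value $c$. So $A_c$ is both open and closed in $K_c$.

Take $a,b\in K_0$. Let $c$ be the infimum of those $\tau\geqq0$ for which $a$ and $b$ lie in one connected component of $K_\tau$. It is finite, since $\varphi$ is bounded on $[a,b]$. For $\tau>c$ these components are nested, so their intersection is a compact connected set $C\subseteq K_c$ containing $a$ and $b$.

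Suppose $c>0$. Then $a\notin A_c$, and so $C$ misses $A_c$. At each $z\in C$ with $\varphi(z)=c$, Gordan's theorem gives a direction in which all active functions have negative derivative. The same direction serves at nearby points. A partition of unity therefore gives a continuous $V:C\to\mathbb R^n$, vanishing at $a$ and $b$, such that $V(z)^t\nabla\chi(z)<0$ whenever $z\in C$, $\varphi(z)=c$ and $\chi$ is active at $z$.

By compactness, $\varphi(z+\varepsilon V(z))<c$ throughout $C$ for small $\varepsilon>0$. The image of $C$ under $z\mapsto z+\varepsilon V(z)$ is connected, contains $a$ and $b$, and lies in some $K_\tau$ with $0\leqq\tau<c$. This contradicts the choice of $c$.

Thus $c=0$, and $K_0$ is connected. Since $A_0$ is not empty, $K_0=A_0$. ∎

The following lemma allows us to work with Hessians that are only semidefinite.

**LEMMA 2.3.** *Let $q$ be $C^2$ near $0$, with $\nabla q(0)=0$. Suppose that, for some $C>0$,*
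$$\xi^t\nabla^2q(w)\xi\geqq -C|\nabla q(w)|\,|\xi|^2\tag{1}$$
*for all $\xi$ and all $w$ near $0$. Then $q$ has a local minimum at $0$.*

PROOF: Choose $\rho>0$ so that $C\rho\leqq\frac12$ and (1) holds for $|w|\leqq\rho$. Choose $K$ with $|\nabla q(w)|\leqq K|w|$ on this ball. We claim that
$$\nabla q(w)+\tau w=0,\qquad |w|<\rho,\qquad \tau>0\tag{2}$$
implies $w=0$.

At any solution of (2), the eigenvalues of $\nabla^2q(w)+\tau I$ are at least $\tau-C\tau|w|\geqq\tau/2$. By the implicit function theorem, a solution $(w_1,\tau_1)$ lies on a curve of solutions $w(\tau)$ with $w'=-(\nabla^2q(w)+\tau I)^{-1}w$. Hence
$$|w'|\leqq \frac{2|w|}{\tau},\qquad -\frac4\tau|w|^2\leqq\frac{d}{d\tau}|w|^2\leqq0 .$$
The curve therefore continues for all $\tau\geqq\tau_1$, and $|w(\tau)|\geqq|w_1|(\tau_1/\tau)^2$. But (2) forces $w(\tau)=0$ when $\tau>K$. So $w_1=0$, as claimed.

For $0\leqq s<\rho$ let $h(s)=\min_{|w|\leqq s}q(w)$. If $s>0$, a minimiser $w$ satisfies $\nabla q(w)+\tau w=0$ for some $\tau\geqq0$. By the claim, $\nabla q(w)=0$. Consequently, as $\delta\downarrow0$,
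$$0\leqq h(s-\delta)-h(s)\leqq q\big((1-\delta/s)w\big)-q(w)=o(\delta).$$
The Lipschitz function $h$ has zero left derivative everywhere, so it is constantly $q(0)$. ∎

## 3. Duality

Fix a partition $I_0,I_1,\dots,I_\nu$ of $M$, in which $I_0$ may be empty. For multipliers $y\in Y$ and $\lambda\geqq0$ write
$$G_\alpha=\sum_{j\in I_\alpha}y_jg_j,\qquad L=\lambda^tf+y^tg,\qquad\sigma=\lambda^te.$$
The general dual of [20] is

$$\text{(DE)}\qquad\begin{aligned}&\text{maximise } f(u)+G_0(u)e\\ &\text{subject to } \nabla L(u)=0,\quad G_\alpha(u)\geqq0\ \ (1\leqq\alpha\leqq\nu),\quad y\in Y,\quad\lambda\in\Lambda.\end{aligned}$$

The choice $I_0=M$ gives the Wolfe dual (D), and $I_1=M$ gives the Mond-Weir dual (D1). *Weak duality* means that $f(x)\not<f(u)+G_0(u)e$ whenever $x$ is feasible for (P) and $(u,y,\lambda)$ is feasible for (DE).

Our growth condition is as follows. Call (P) *proper* if, for every $y\in Y$ and every real $R$, the set
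$$\{x: f(x)+G_0(x)e\leqq Re,\quad g_j(x)\leqq R\ (j\notin E),\quad |g_j(x)|\leqq R\ (j\in E)\}$$
is bounded. This holds, for instance, if a single $g_j$ tends to $+\infty$ with $|x|$.

The *parts* $\psi_1,\dots,\psi_r$ of a pair $(y,\lambda)\neq0$ are the following functions:

* $\lambda_i(f_i+G_0/\sigma)$, for each $i$ with $\lambda_i>0$;
* $G_\alpha$, for each $\alpha\geqq1$ such that $y$ is not identically zero on $I_\alpha$;
* $G_0$, if $\lambda=0$ and $y$ is not identically zero on $I_0$.

Their sum is $L$.

A *stationary triple* is a triple $(u,y,\lambda)$ with $y\in Y$, $\lambda\geqq0$, $(y,\lambda)\ne0$ and $\nabla L(u)=0$. It is *normal* if $\lambda\neq0$, and *abnormal* otherwise. It is *admissible* if $G_\alpha(u)\geqq0$ for all $\alpha\geqq1$. A point $x$ *dominates* it if $\psi_s(x)<\psi_s(u)$ for every $s$. It is *locally undominated* if no point of some neighbourhood of $u$ dominates it.

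For $C^2$ data put
$$H=\nabla^2L(u),\qquad T=\{d: d^t\nabla\psi_s(u)=0,\ s=1,\dots,r\}.$$
The triple is *semidefinite* if
$$d^tHd\geqq0\quad\text{for all } d\in T,\tag{3}$$
and *definite* if the inequality is strict for $d\neq0$. For (D1), $T$ consists of the vectors orthogonal to $\nabla y^tg(u)$ and to each $\nabla f_i(u)$ with $\lambda_i>0$.

Our rank condition is the following. The triple is *regular* if $\mathbb R^n$ is spanned by the columns of $H$ together with those $\nabla f_i(u)$ and $\nabla g_j(u)$ whose multipliers are nonzero. Equivalently, $\nabla L$ has surjective derivative as a function of $u$ and the nonzero multipliers. Nonsingularity of $H$ is sufficient.

If $\theta\geqq0$ is a nonzero vector in $\mathbb R^r$, the functions $\theta_s\psi_s$ with $\theta_s>0$ are the parts of another pair of multipliers. To obtain it, multiply each $\lambda_i$ and each block of $y$ by the weight of its part, except that when $\lambda\neq0$ the block $I_0$ is scaled in proportion to $\sigma$. When $\sum\theta_s\nabla\psi_s(u)=0$, this gives a stationary triple, called a *reweighting* of the original. Reweighting preserves admissibility, and a point dominating a triple dominates all its reweightings.

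A stationary triple is *minimal* if no reweighting has fewer parts. Every stationary triple has a minimal reweighting. For a minimal triple, every linear relation among the $\nabla\psi_s(u)$ is a multiple of $\sum\nabla\psi_s(u)=0$. Otherwise, adding a suitable multiple of another relation would give a nontrivial nonnegative relation with a zero coefficient. In particular, any $r-1$ of these gradients are linearly independent.

**LEMMA 3.1.** *Let $f,g$ be $C^2$ and let $(u,y,\lambda)$ be a stationary triple.*

(a) *If it is definite, then $u$ is an isolated point of*
$$W=\{x:\psi_s(x)\leqq\psi_s(u),\ s=1,\dots,r\}.$$

(b) *If it is minimal, $d\in T$ and $d^tHd<0$, then there is a vector $a$ such that $u+\tau d+\tau^2a$ dominates it for all small $\tau\ne0$.*

(c) *If it is minimal and regular, $f,g$ are $C^3$, and all stationary triples sufficiently near it are semidefinite, then it is locally undominated.*

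PROOF:

(a) Suppose that points $x_l\in W\setminus\{u\}$ tend to $u$, with $(x_l-u)/|x_l-u|\to d$. The numbers $d^t\nabla\psi_s(u)$ are nonpositive and sum to zero, so $d\in T$. Since $L(x_l)\leqq L(u)$ and $\nabla L(u)=0$, we get $d^tHd\leqq0$, a contradiction.

(b) By minimality, every vector of $\mathbb R^r$ with zero sum has the form $(a^t\nabla\psi_s(u))_s$. So we may choose $a$ with
$$a^t\nabla\psi_s(u)+\tfrac12d^t\nabla^2\psi_s(u)d=\frac{d^tHd}{2r}<0\qquad(s=1,\dots,r).$$
The assertion follows from Taylor's formula.

(c) The first $r-1$ gradients are independent. So there are $C^3$ coordinates $x=X(v,w)$ near $u=X(0,0)$, with $v\in\mathbb R^{r-1}$, such that
$$\psi_s(X(v,w))=\psi_s(u)+v_s\qquad(s<r).$$
Put $p=\psi_r\circ X$ and $q(w)=p(0,w)$. Stationarity gives $\nabla q(0)=0$ and $\partial p/\partial v_s(0,0)=-1$.

Work in a small cube on which every $\partial p/\partial v_s$ is negative. If $X(v,w)$ dominates the triple, then every $v_s<0$, and
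$$q(w)\leqq p(v,w)<q(0).$$
It therefore suffices to show that $q$ has a local minimum at $0$. This is trivial if there are no variables $w$. Otherwise we verify (1).

Take $w$ near $0$ and a unit vector $\xi$. Put
$$\varepsilon=|\nabla q(w)|,\qquad x=X(0,w),\qquad d=D_wX(0,w)\xi.$$
The constants implied by $O(\cdot)$ below are independent of $w$ and $\xi$.

Let $\theta_s=-\partial p/\partial v_s(0,w)$ for $s<r$, and let $\theta_r=1$. The functions $\theta_s\psi_s$ are the parts of a pair $\mu$, which has the same sign pattern as $(y,\lambda)$ and tends to it as $w\to0$. Its Lagrangian $L_\mu$ satisfies
$$L_\mu\circ X=p+\sum_{s<r}\theta_sv_s+\text{constant}.$$
With $\theta$ held fixed, this function has gradient $(0,\nabla q(w))$ at $(0,w)$, and its Hessian in the variables $w$ is $\nabla^2q(w)$ there. The chain rule gives
$$\nabla L_\mu(x)=O(\varepsilon),\qquad \xi^t\nabla^2q(w)\xi=d^t\nabla^2L_\mu(x)d+O(\varepsilon).\tag{4}$$

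By regularity, (4) and the implicit function theorem, there is a stationary triple $(x',\mu')$, with the same sign pattern, at distance $O(\varepsilon)$ from $(x,\mu)$. Denote its parts, Hessian and subspace by $\psi'_s$, $H'$ and $T'$. Parts depend smoothly on multipliers of a fixed sign pattern, and the data are $C^3$. Hence
$$\nabla\psi_s'(x')=\theta_s\nabla\psi_s(x)+O(\varepsilon),\qquad H'=\nabla^2L_\mu(x)+O(\varepsilon).\tag{5}$$

For $s<r$ we have $d^t\nabla\psi_s(x)=0$, and the vectors $\nabla\psi'_s(x')$ are close to the independent vectors $\nabla\psi_s(u)$. So the projection $d'$ of $d$ onto the orthogonal complement of $\nabla\psi'_1(x'),\dots,\nabla\psi'_{r-1}(x')$ satisfies $d'=d+O(\varepsilon)$. By stationarity, $d'$ is orthogonal to $\nabla\psi_r'(x')$ as well. Thus $d'\in T'$, and $d'^tH'd'\geqq0$ by hypothesis.

With (4) and (5), this gives $\xi^t\nabla^2q(w)\xi\geqq-C\varepsilon$ for a constant $C$. Lemma 2.3 completes the proof. ∎

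**LEMMA 3.2.** *Let (P) be proper and let every admissible triple be locally undominated. Then no admissible triple is dominated, and its set $W$ is connected.*

PROOF: Fix an admissible triple $(u,y,\lambda)$. Put $\tilde f=f+(G_0/\sigma)e$ if it is normal, and $\tilde f=f$ otherwise. Let $\varphi$ be the maximum of the functions
$$\psi_s-\psi_s(u)\quad(1\leqq s\leqq r),\tag{6}$$
$$\tilde f_i-R\quad(1\leqq i\leqq k),\qquad g_j-R\quad(j\in M),\qquad -g_j-R\quad(j\in E).\tag{7}$$
Here $R>0$ is so large that the functions (7) are negative at $u$. Then $u$ is critical and $\varphi(u)=0$. By properness, $\varphi$ has compact sublevel sets.

Suppose that a critical point $w$ with $\varphi(w)\geqq0$ is not a local minimum. There are points $z$ arbitrarily near $w$ with $\varphi(z)<\varphi(w)$. Every function active at $w$ is smaller at $z$ than at $w$, and so is every nontrivial nonnegative combination of such functions.

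Take a convex combination of active functions with zero gradient at $w$. Omitting additive constants, write it as
$$\sum_i\lambda_i'\tilde f_i+\sum_{\alpha=0}^\nu Q_\alpha .\tag{8}$$
The first sum collects the terms that are multiples of the $\tilde f_i$. The function $Q_\alpha$ collects the terms coming from $\pm g_j$ with $j\in I_\alpha$, and from $G_\alpha$ if this is a part. Thus (8) is the Lagrangian of a pair $(y',\lambda')$ with $y'\in Y$ and $\lambda'\geqq0$.

If $Q_\alpha$ contains a term of positive weight, then $Q_\alpha(z)<Q_\alpha(w)$, so its coefficients do not all cancel. It follows that $(y',\lambda')\neq0$, and $(w,y',\lambda')$ is a stationary triple.

This triple is admissible. Indeed, for $\alpha\geqq1$, a function $G_\alpha$ occurring in $Q_\alpha$ has the value $G_\alpha(u)+\varphi(w)\geqq0$ at $w$. A function $\pm g_j$ occurring there has the value $R+\varphi(w)>0$.

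Each part of the new triple is either some $Q_\alpha$ or has the form $\lambda_i'(\tilde f_i+Q_0/\sigma')$, where $\sigma'=\lambda'^te$. Up to a constant, each is a nontrivial nonnegative combination of active functions. So the points $z$ dominate the new triple, contrary to hypothesis.

Lemma 2.2 now shows that $\varphi\geqq0$ and that $\{\varphi\leqq0\}$ is connected, for all large $R$. A point dominating $(u,y,\lambda)$ would make $\varphi$ negative for large $R$, so there is none. Finally, $W$ is the union of the connected sets $\{\varphi\leqq0\}$, all of which contain $u$. ∎

**THEOREM 3.3.** (Weak Duality) *Let (P) be proper. Suppose that each minimal admissible triple satisfies one of the following:*

(a) *it is locally undominated; or*

(b) *$f,g$ are $C^2$ and it is definite; or*

(c) *$f,g$ are $C^3$, it is regular, and all stationary triples near it are semidefinite.*

*If $x$ is feasible for (P) and $(u,y,\lambda)$ is feasible for (DE), then*
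$$f_i(x)\geqq f_i(u)+G_0(u)\quad\text{for some } i \text{ with }\lambda_i>0.\tag{9}$$
*In particular, weak duality holds.*

PROOF: By Lemma 3.1, each of (b) and (c) implies (a). Passing to minimal reweightings shows that every admissible triple is locally undominated. By Lemma 3.2, none is dominated.

Suppose that (9) fails. Since $x$ is feasible,
$$f_i(x)+G_0(x)<f_i(u)+G_0(u)\quad(\lambda_i>0),\qquad G_\alpha(x)\leqq0\leqq G_\alpha(u)\quad(\alpha\geqq1).\tag{10}$$
By Carathéodory's theorem for cones, we may reweight the parts $G_\alpha$, $\alpha\geqq1$, leaving the others fixed, so that those remaining have independent gradients at $u$. This preserves (10). Let $B$ be the set of remaining indices $\alpha\geqq 1$. By independence, some point $z$ satisfies $G_\alpha(z)<G_\alpha(u)$ for all $\alpha\in B$.

Put
$$A=\{\alpha\in B:G_\alpha(x)=G_\alpha(u)=0\}.$$
Suppose that some $d$ has $d^t\nabla G_\alpha(x)<0$ for all $\alpha\in A$, as is trivially so when $A$ is empty. Then $x+\varepsilon d$ dominates the reweighted triple for small $\varepsilon>0$, which is impossible.

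Gordan's theorem therefore gives an abnormal triple at $x$ whose parts are positive multiples of some of the $G_\alpha$, $\alpha\in A$. This triple is admissible and is dominated by $z$, which is again impossible. ∎

**THEOREM 3.4.** (Strong Duality) *Assume the hypotheses of Theorem 3.3, and let $x_0$ be a weak minimum of (P). Suppose that*

(a) *the Kuhn-Tucker constraint qualification holds at $x_0$; or*

(b) *$E$ is empty and $g(z)<0$ for some $z$.*

*Then (DE) has a weak maximum $(x_0,y,\lambda)$ with objective value $f(x_0)$.*

PROOF: Theorem 2.1 gives a stationary triple $(x_0,y,\lambda)$ with every $G_\alpha(x_0)=0$. Under (a) it may be taken normal. Under (b) it must be normal, since otherwise $z$ would dominate an admissible triple.

After scaling, the triple is feasible for (DE) and has value $f(x_0)$. By Theorem 3.3, no dual value exceeds $f(x_0)$ in every coordinate. ∎

**Remark 3.5.** A quasiconvex $C^2$ function $\psi$ satisfies $d^t\nabla^2\psi(u)d\geqq0$ whenever $d^t\nabla\psi(u)=0$, since it has no strict local maximum along a line. Each of the four hypotheses of [20, Theorem 3.6], taken on $\mathbb R^n$, expresses $L$ as a sum of quasiconvex functions whose gradients at $u$ are orthogonal to $T$. So each implies (3).

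If such a hypothesis holds for all $y\in Y$ and $\lambda\in\Lambda$, then $G_0$ is quasiconvex too, as one sees by replacing $y$ with $\tau y$, dividing by $\tau$ and letting $\tau\to\infty$. Then (3) also holds at abnormal triples. For proper $C^3$ problems whose triples are regular, Theorems 3.3 and 3.4 use only this pointwise consequence of generalised convexity.

We next show that (3) is also necessary. Say that weak duality holds *universally* if it holds whenever $g$ is replaced by $g-b$, with $b\in\mathbb R^m$, and $f$ by a nonempty subfamily of the objectives. Subfamilies have to be allowed: if $n=1$ and two objectives are $x$ and $-x$, then weak duality for (D1) says nothing about the other data.

Consider the statements:

(i) every stationary triple is semidefinite;

(ii) no stationary triple is dominated;

(iii) weak duality holds universally.

**THEOREM 3.6.** *Let (P) be proper, let $f,g$ be $C^3$, and let every stationary triple be regular. Then* (i) *and* (ii) *are equivalent and imply* (iii). *If every abnormal triple is semidefinite, in particular if all the $G_\alpha$ are quasiconvex for every $y\in Y$, then all three statements are equivalent.*

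PROOF: Replacing $g$ by $g-b$ changes the parts only by constants. So it does not affect properness, stationarity, regularity, semidefiniteness or domination.

Assume (i). Any stationary triple $(u,y,\lambda)$ becomes admissible when $b=g(u)$. The first paragraph of the proof of Theorem 3.3 then gives (ii).

Assume (ii). Then (9) holds for every $b$. Giving zero multipliers to the deleted objectives, we obtain (iii).

Suppose that (i) fails, so that $d^tHd<0$ for some stationary triple and some $d\in T$. The cone
$$\Big\{\theta\geqq0:\sum\theta_s\nabla\psi_s(u)=0\Big\}$$
is generated by its nonzero elements of minimal support. Hence $H$ is a sum of Hessians of minimal reweightings, and $d$ lies in the subspace of each. Consequently
$$\text{some minimal triple is not semidefinite.}\tag{11}$$
That triple is dominated, by Lemma 3.1(b). Thus (ii) implies (i).

Finally, we show that
$$\text{under (iii), no normal triple is dominated.}\tag{12}$$
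Let $x$ dominate a normal triple, scaled so that $\sigma=1$. Take $b=g(x)$ and retain the objectives with $\lambda_i>0$. Then $x$ is primal feasible, and the triple is dual feasible because $G_\alpha(u)-G_\alpha(x)\geqq0$ for $\alpha\geqq1$. For each retained $i$,
$$f_i(x)<f_i(u)+G_0(u)-G_0(x).$$
The right side is the $i$th dual objective, so (iii) fails. This proves (12).

If all abnormal triples are semidefinite, the triple in (11) is normal. Then (12) shows that (iii) implies (i). ∎

For generic data, both the rank condition and the proviso on abnormal triples disappear. A *tilt* of (P) is obtained by adding a linear function to each $f_i$ and each $g_j$. Tilts are parametrised by $\mathbb R^{n(k+m)}$, with Lebesgue measure. All tilts are proper if, for instance, $g_j(x)/|x|\to+\infty$ as $|x|\to\infty$ for some $j$.

**THEOREM 3.7.** *Let $f,g$ be $C^\infty$. Outside a set of tilts of measure zero, statements* (i), (ii) *and* (iii) *are equivalent for every proper tilt.*

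PROOF: We use the parametric transversality theorem [6]: if $0$ is a regular value of a smooth map $\Phi(z,a)$, then it is a regular value of $\Phi(\cdot,a)$ for almost every $a$. We apply it to two finite families of maps, with the tilt as parameter.

First, fix the set of nonzero multipliers and consider $(u,y,\lambda)\mapsto\nabla L(u)$. Its derivative with respect to the tilt is surjective. So for almost every tilt all stationary triples are regular.

Second, put $\lambda=0$ and fix the support $J\ne\emptyset$ of $y$. Let $B$ be the set of all $\alpha\geqq 0$ for which $I_\alpha$ meets $J$, and fix $\beta\in B$. For $d\neq0$ define
$$\Phi(u,y,d)=\Big(\nabla L(u),\ \big(d^t\nabla G_\alpha(u)\big)_{\alpha\in B\setminus\{\beta\}},\ d^t\nabla f_1(u)\Big).$$
Tilting adds arbitrary independent vectors to $\nabla f_1$ and to the $\nabla G_\alpha$, $\alpha\in B$. So the derivative of $\Phi$ with respect to the tilt is surjective, and for almost every tilt $0$ is a regular value of each such $\Phi$.

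Fix a proper tilt with both properties. By Theorem 3.6, it remains to show that (iii) implies (i). Suppose that (iii) holds and (i) fails. By (11), (12) and Lemma 3.1(b), there is a minimal abnormal triple $(u,y,0)$ with $d^tHd<0$ for some $d\in T$. Let $J$ be the support of $y$.

We may assume that $d^t\nabla f_1(u)\neq0$. For otherwise $\Phi(u,y,d)=0$, and since $0$ is a regular value there are points arbitrarily near $(u,y,d)$ at which $\Phi=(0,0,\delta)$ with $\delta\neq0$. Such a point gives an abnormal triple together with a vector in its subspace $T$; orthogonality to $\nabla G_\beta$ follows from stationarity. The inequality $d^tHd<0$ persists. So does the independence of any $r-1$ gradients of parts, and hence so does minimality.

Changing the sign of $d$ if necessary, take $d^t\nabla f_1(u)<0$. Lemma 3.1(b), with small $\tau>0$, gives a point $x$ such that
$$f_1(x)<f_1(u),\qquad G_\alpha(x)<G_\alpha(u)\quad(\alpha\in B).\tag{13}$$

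By regularity and the implicit function theorem, for small $\varepsilon>0$ there is a stationary triple $(u_\varepsilon,y_\varepsilon,(\varepsilon,0,\dots,0))$ with $(u_\varepsilon,y_\varepsilon)\to(u,y)$ and with $y_\varepsilon$ of the same sign pattern as $y$. The strict inequalities (13) persist for $(u_\varepsilon,y_\varepsilon)$.

The parts of this triple are $\varepsilon f_1+G_0$ and the $G_\alpha$ with $\alpha\in B\setminus\{0\}$, all formed with $y_\varepsilon$. Here $G_0=0$ unless $0\in B$. So $x$ dominates a normal triple, contrary to (12). ∎

When $k=1$, $E=\emptyset$ and $I_0=M$, statement (ii) says that stationary points of nonnegative combinations of $f,g_1,\dots,g_m$ are global minima. By [14], this is equivalent to invexity of these functions with a common kernel. For proper $C^3$ problems with regular triples, Theorem 3.6 is therefore also an exact Hessian test for that property.

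**Example 3.8.** Theorem 3.3 applies to problems outside the scope of [20]. On $\mathbb R^2$ put $s=x_1+x_2^2$, and take the dual (D1) with
$$f=s+s^3,\qquad g=s^2+x_2^2-1,\qquad E=\emptyset.$$
The problem is proper. Its stationary triples satisfy
$$u_2=0,\qquad y>0,\qquad \lambda(1+3u_1^2)+2yu_1=0,\qquad H=\operatorname{diag}(6\lambda u_1+2y,\,2y).$$
If $\lambda>0$, then $T$ is the second coordinate axis. If $\lambda=0$, then $H=2yI$. So every triple is definite.

However, $u=(-1,0)$ is dual feasible with $y=2$, and $x=(-29/25,\,3/5)$ is primal feasible, while
$$g(x)=g(u),\qquad (x-u)^t\nabla g(u)=8/25>0.$$
Thus quasiconvexity of $yg$ fails even between feasible points, and none of the hypotheses of [20, Theorem 3.4] holds. Nor are $f$ and $g$ invex with a common kernel, since the Wolfe dual objective tends to $+\infty$ as $u_1\to-\infty$.

**Example 3.9.** Weak duality fails in each of the following scalar problems.

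(a) *Properness cannot be omitted.* With no constraints, $f=x_1^2+x_2^2(1+x_1)^3$ has the origin as its only stationary point. The Hessian there is $2I$, but $f$ is unbounded below.

(b) *Regularity cannot be omitted.* With no constraints, $f=3x^4+4x^3$ gives a proper problem, and $f''\geqq0$ at both stationary points $0$ and $-1$. But $f(-1)<f(0)$.

(c) *Abnormal triples cannot be ignored.* Take $f=x$, the constraint $(x^2-1)(x^2-4)\leqq0$, and the dual (D1). The problem is proper, and every normal triple is regular with $T=\{0\}$. But $(u,y)=(1,\frac16)$ is dual feasible and $x=-2$ is primal feasible.

## 4. Converse Duality

Theorem 4.1 of [20] asserts that, under generalised convexity, a weak maximum $(u,y,\lambda)$ of (D1) yields a weak minimum $u$ of (P), provided that $H$ is positive or negative definite and the $\nabla f_i(u)$ are linearly independent. This fails even for convex quadratic data.

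**Example 4.1.** Take $f_1=x_1^2+x_2^2$, $f_2=(x_2-1)^2$ and the constraint $1-x_1\leqq0$. Every feasible point of (D1) has $u_2=\lambda_2\in[0,1]$, so $f_2(u)\leqq1$. The feasible point
$$u=(\tfrac12,0),\qquad y=1,\qquad\lambda=(1,0)$$
has $f_2(u)=1$, and is therefore a weak maximum. Here $H=2I$, and the gradients $(1,0)$ and $(0,-2)$ are independent. Yet $u$ is not feasible for (P).

The proof in [20] infers $w=0$ from $w\geqq0$ and $w^t\lambda=0$, which requires $\lambda>0$. With that assumption added, the argument of Weir and Mond works under weaker forms of their other two conditions.

**THEOREM 4.2.** *Let $f,g$ be $C^2$, and let $(u,y,\lambda)$ be a weak maximum of (D1) with $\lambda>0$. Suppose that $H$ is positive or negative definite on $T$, and that no convex combination of the $\nabla f_i(u)$ is zero. Then $u$ is feasible for (P). If weak duality holds, in particular under the hypotheses of Theorem 3.3, then $u$ is a weak minimum of (P).*

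PROOF: The other constraints of (D1) are positively homogeneous in $(y,\lambda)$, so the normalisation $\lambda^te=1$ may be dropped. The constraint $\lambda\geqq0$ is inactive. Theorem 2.1, applied to the dual, gives $\tau\geqq0$, $v\in\mathbb R^n$, $p\geqq0$ and $\zeta\geqq0$, not all zero, with $\zeta_j=0$ for $j\in E$ and
$$\nabla\tau^tf(u)+Hv+p\nabla y^tg(u)=0,\tag{14}$$
$$v^t\nabla f_i(u)=0\qquad(1\leqq i\leqq k),\tag{15}$$
$$v^t\nabla g_j(u)+pg_j(u)+\zeta_j=0\qquad(j\in M).\tag{16}$$

By (15) and stationarity, $v^t\nabla y^tg(u)=0$, so $v\in T$. Then (14) gives $v^tHv=0$, whence $v=0$.

If $p=0$, then (14) gives $\tau=0$ and (16) gives $\zeta=0$, which is impossible. So $p>0$ and $g(u)=-\zeta/p$, and $u$ is feasible. Weak duality excludes a feasible $x$ with $f(x)<f(u)$. ∎

Lastly, we give a strict converse theorem for the general dual, in which neither point is assumed optimal.

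**THEOREM 4.3.** *Assume the hypotheses of Theorem 3.3, with $f,g$ of class $C^2$. Let $x$ be feasible for (P), and let $(u,y,\lambda)$ be feasible for (DE) and definite. If*
$$f_i(x)\leqq f_i(u)+G_0(u)\quad\text{whenever }\lambda_i>0,$$
*then $x=u$, and this point is a weak minimum of (P).*

PROOF: Feasibility gives $G_\alpha(x)\leqq0$ for all $\alpha$, and $G_\alpha(u)\geqq0$ for $\alpha\geqq1$. With the assumed inequalities, this places $x$ in $W$. The set $W$ is connected by Lemma 3.2, and $u$ is isolated in it by Lemma 3.1(a). Hence $W=\{u\}$ and $x=u$.

A feasible $x'$ with $f(x')<f(x)$ would also lie in $W$, so none exists. ∎
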